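# Analytic Frequencies and a Fluctuation Transition in Growing Context-Sensitive Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context sensitivity has been proposed as the ingredient that allows a language model with finitely many symbols to have a phase transition. We examine this proposal for arbitrary finite grammars whose rules are applied one at a time at random positions, assuming irreducibility and exponential growth. We prove that every limiting word frequency is an analytic function of the rule weights. The fluctuations, however, have two phases, distinguished by a continuous spectral exponent $\theta<1$. If $\theta<1/2$, all word counts in a string of length $n$ obey a central limit theorem. If $\theta>1/2$, some combination of them deviates by order $n^\theta$. We apply this theory to the short-range Potts grammar of Toji et al., with exact duplication, no terminal rules, and a duplication probability below an explicit bound. Its magnetization vanishes at every positive temperature. Nevertheless it has a phase transition: its limiting Binder parameter is identically zero at high temperature and positive at low temperature, where the susceptibility diverges as $n^{2\theta-1}$.

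## I. Introduction

The Chomsky hierarchy orders grammars by the form of their rules [1]. Once the rules carry weights, one can ask at which level the statistics of long strings first become singular. DeGiuli proposed that this already happens for context-free grammars, in the ensemble called the Random Language Model (RLM) [2]. Nakaishi and Hukushima reduced its order parameter to the maximum eigenvector of a finite matrix and concluded that there is no transition for a finite alphabet [3]. They suggested turning to context-sensitive grammars, where that reduction fails. Later arguments for transitions in the RLM concern a diverging number of symbols [4, 5].

For context-sensitive grammars the evidence has been numerical and mixed. Nakaishi and Hukushima found no singularity in the symbol distribution, but left open transitions of other kinds [6]. Toji et al. reported a Berezinskii–Kosterlitz–Thouless (BKT) transition, first with long-range contexts [7] and then with nearest-neighbor contexts [8]. One-dimensionality does not decide the matter. Length-preserving grammars include the finite-range interacting particle systems, and Gács showed that these can be nonergodic even with positive rates [9].

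We treat all irreducible, exponentially growing grammars under random sequential rewriting, including those with deletions and terminal symbols. Their limiting frequencies are analytic in the weights (Theorem 1), so bounded contexts cannot produce the kind of singularity sought in Ref. [3]. Their fluctuations change character when one exponent crosses $1/2$ (Theorem 2). This crossing does occur, at a finite temperature, in the main model of Ref. [8] (Theorem 3).

The Markov chain we use is Malyshev's random grammar, whose long-time behavior he studied in context-free and perturbative regimes [10]. Convergence of word frequencies is known for various duplication and mutation systems [11, 12], and power-law correlations are known for solvable expansion models [13]. Our concern is the dependence on the weights and the fluctuations. For letter counts in a context-free grammar, the threshold $1/2$ is the classical one for branching processes and urns [14, 15], and our martingale arguments follow that theory. With contexts, the branching property is lost and the equations for word counts form an infinite hierarchy. The main step is to show that this hierarchy has only finitely many modes above any positive growth rate.

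Section II defines the models and states the theorems. Section III proves them, and Sec. IV discusses their scope. The appendices establish the estimates on the transfer operator.

## II. Models and observables

### A. Probabilistic grammars

A grammar consists of a finite alphabet $\Sigma$ and finitely many rules $u_r\to v_r$. The words $u_r,v_r$ satisfy $1\le|u_r|\le\ell$ and $0\le|v_r|\le\ell$, and are otherwise arbitrary. Rule $r$ has a weight $M_r>0$. In each step of a derivation, one occurrence of a left side is rewritten, with probability proportional to the weight of the rule.

We run the derivation $X_t$ in continuous time, rewriting each occurrence of $u_r$ at rate $M_r$. The generator is

$$L=\sum_rM_rL_r,\qquad L_rF(x)=\sum_{x=\alpha u_r\beta}\big[F(\alpha v_r\beta)-F(x)\big],$$

and the semigroup is $P_tF(x)=\mathbb E_xF(X_t)$. The length is dominated by a birth process with linear rate. Hence Kolmogorov's equations and Dynkin's formula hold for functions of polynomial growth.

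A rule that needs a context cannot act at the ends of a word. We therefore allow $X_t$ to have additional *end rules*, of bounded total rate depending on the current word. They replace a prefix or suffix of length at most $\ell$ by a word of length at most $\ell$. The operators $L$ and $P_t$ always refer to the process without end rules.

Write $\Lambda(x)=|x|$, and let $N_w(x)$ count the occurrences of a nonempty word $w$ in $x$. Put $a(x)=\sum_rN_{u_r}(x)$, and call $x$ *active* if $a(x)>0$. We use two assumptions.

**(I) Irreducibility.** There is $m\ge\ell$ such that, for every word $w$, every active word of length $m$ can be rewritten into a word containing $w$.

**(G) Growth.** For some $x$, $\ \limsup_{t\to\infty}t^{-1}\ln P_t\Lambda(x)>0$.

Let $\Omega$ be the set of positive weights satisfying (G). A derivation *survives* if, at arbitrarily late times, $X_t$ is active and has length at least $m$. We write $\tau_n$ for the first time at which $|X_t|\ge n$, and $X^{(n)}=X_{\tau_n}$.

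### B. Two examples

*Context-sensitive RLM.* Take all rules $\alpha A\beta\to\alpha BC\beta$ and $\alpha A\beta\to\alpha o\beta$. Here $A,B,C$ are nonterminal, $o$ is terminal, and $\alpha,\beta$ have a fixed length $k$. In each context, give the two kinds of rule total weights $1-p_{\rm e}$ and $p_{\rm e}$, omitting terminals if $p_{\rm e}=0$. Assumption (I) holds. The number $N$ of nonterminals satisfies $LN\ge(1-2p_{\rm e})(N-2k)$ when $p_{\rm e}<1/2$, so (G) holds in that range.

*Potts grammar.* This is the model of Ref. [8] with its parameters $t=\epsilon=0$ and $J=k_{\rm B}=1$. There are $K\ge2$ letters, and the derivation starts from one letter. In each step a position is chosen uniformly. With probability $q$ its letter is duplicated. Otherwise a different letter is proposed uniformly and accepted with probability $\min(1,\delta^{\Delta E})$. Here $\delta=e^{-1/T}$, and $\Delta E\le2$ is the change in the number of unequal neighboring pairs.

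With $b=(1-q)/[q(K-1)]$ and $B\ne A$, we represent this model by the rules

$$A\to AA,\qquad A\to B,\qquad CAD\to CBD\quad(\Delta E<2),$$

of weights $1$, $b\delta^2$ and $b[\min(1,\delta^{\Delta E})-\delta^2]$, respectively. End rules supply the remaining rate at the ends. For $0<\delta<1$ the weights are positive, (I) holds, and $P_t\Lambda=e^t\Lambda$.

Let the unit vectors $\mathbf e_A\in\mathbb R^{K-1}$ form a regular simplex, and put $\mathbf S=\sum_A\mathbf e_AN_A$ and $\mathbf S_n=\mathbf S(X^{(n)})$. The magnetization is $\mathbf S_n/n$. Following Ref. [8], the susceptibility and the Binder parameter are

$$\tilde\chi_n=\frac{\mathbb E|\mathbf S_n|^2}{n},\qquad U_n=\frac{K+1}2-\frac{K-1}2\,\frac{\mathbb E|\mathbf S_n|^4}{(\mathbb E|\mathbf S_n|^2)^2}.$$

These are averages over derivations of one grammar. The Binder parameter of Ref. [3] averages over grammars instead.

### C. Frequencies and their fluctuations

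**Theorem 1.** *Assume (I). The set $\Omega$ is open, and there are real-analytic functions $\lambda>0$ and $\pi_w>0$ on $\Omega$ with the following property. For every $M\in\Omega$, every starting word and all end rules, almost surely on survival,*

$$e^{-\lambda t}|X_t|\to\xi\in(0,\infty),\qquad N_w(X_t)/|X_t|\to\pi_w .$$

*Survival has positive probability from every active word of length at least $m$.*

The block entropies $-\sum_{|w|=k}\pi_w\ln\pi_w$ are therefore analytic. So is the limiting probability $M_r\pi_{u_r}/\sum_sM_s\pi_{u_s}$ that a step uses rule $r$, from which the order parameter of Ref. [2] is built. No average over grammars is involved. In a lognormal ensemble supported in $\Omega$, analyticity in the width holds for each realization of the underlying standard Gaussians.

Call a finite combination $F=\sum_wc_wN_w$ *local*, and *centered* if $\sum_wc_w\pi_w=0$. The basic example is $N_w-\pi_w\Lambda$. Define

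$$\theta(M)=\inf\{\vartheta\ge0:\ P_tF(x)=O(e^{\vartheta\lambda t})\text{ for all $x$ and all centered local $F$}\}.$$

**Theorem 2.** *Assume (I). The function $\theta$ is continuous on $\Omega$, and $\theta<1$. Fix $M\in\Omega$, and a starting word and end rules for which survival has positive probability. Conditionally on survival:*

*(a) For every centered local $F$ and $\varepsilon>0$, $\ F(X^{(n)})=O(n^{\max(\theta,1/2)+\varepsilon})$ almost surely.*

*(b) If $\theta<1/2$, then for every real centered local $F$, $\ n^{-1/2}F(X^{(n)})$ converges in law to a centered Gaussian. Its variance $\chi(F)\ge0$ depends neither on the starting word nor on the end rules.*

*(c) If $\theta>1/2$, there is a centered local $F$, possibly complex, such that $n^{-\theta}|F(X^{(n)})|$ converges almost surely to a limit in $(0,\infty)$.*

**Theorem 3.** *Consider the Potts grammar with $K\ge2$ and $0<q<2K/(3K-1)$. For every $T\in(0,\infty)$, $\ \mathbf S_n/n\to0$ almost surely, and all $\pi_w$ are analytic in $T$. Moreover, there are $0<T_-\le T_+<\infty$ such that:*

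*(a) For $T>T_+$, $\ \theta<1/2$, $\ \tilde\chi_n$ has a finite positive limit, and $U_n\to0$.*

*(b) For $0<T<T_-$, $\ 1/2<\theta<1$, $\ \tilde\chi_n/n^{2\theta-1}$ has a finite positive limit, and $U_n\to U(T)>0$. Both $\theta$ and $U$ tend to $1$ as $T\to0$.*

The condition on $q$ covers all $q\le2/3$, including the values $10^{-2}$ and $10^{-1}$ simulated in Ref. [8].

## III. Analysis

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A. Transfer operator

For a complex function $F$ on words with $F(\emptyset)=0$, put

$$\omega_F(z)=\sup_{\alpha,\alpha',\beta,\beta'}\big|F(\alpha z\beta)-F(\alpha'z\beta)-F(\alpha z\beta')+F(\alpha'z\beta')\big|.$$

This measures the interaction between the two sides of $z$. The function $F$ is local exactly when $\omega_F(z)=0$ for all long $z$ (Appendix B). Let $\|F\|_0=\max_{A\in\Sigma}|F(A)|+\omega_F(\emptyset)$. Then

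$$\omega_F(z)\le\|F\|_0,\qquad|F(xy)-F(x)-F(y)|\le\|F\|_0 .\tag{1}$$

Also $|F(x)|\le\|F\|_0|x|$, and one jump changes $F$ by at most $C\|F\|_0$.

Given a weight $\psi$ with $\psi(\emptyset)=1$ and $0<\psi(z)\le e^{-c|z|}$, define

$$\|F\|=\max_A|F(A)|+\sup_z\frac{\omega_F(z)}{\psi(z)},\qquad\|F\|'=\max_A|F(A)|+\sup_z\frac{\omega_F(z)}{(1+a(z))\psi(z)} .$$

We have $\|F\|_0\le\|F\|'\le\|F\|$. The Banach space $\mathcal B=\{F:\|F\|<\infty\}$ contains all local functions.

**Proposition 4.** *Let $\eta>0$. Let $\mathcal V$ be either a sufficiently small neighborhood of a point of $\Omega$, for rules satisfying (I), or the family of Potts grammars with fixed $K,q$ and $\delta\in[0,1]$. There are $\psi$ and $\kappa>0$ such that the following hold uniformly for $M\in\mathcal V$.*

*(a) $\|P_tF\|_0\le Ce^{\kappa t}\|F\|_0$, and*

$$\|P_tF\|\le e^{\eta t}\|F\|+Ce^{(\kappa+\eta)t}\|F\|_0 .\tag{2}$$

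*(b) Each $L_r$ preserves local functions, and $\|L_rF\|'\le C\|F\|$. For $\mu=\kappa+\eta+1$, the resolvent $R_M=\int_0^\infty e^{-\mu t}P_t\,dt$ satisfies $\|R_MF\|\le C\|F\|'$.*

*(c) Every $F\in\mathcal B$ has approximants $F_n$ in the span of $\{N_w:|w|\le n\}$ with $\|F_n\|\le C\|F\|$ and $\|F-F_n\|_0\le Ce^{-cn}\|F\|$.*

Integrals of functions on words are taken pointwise. Let $J_y(x)$ be the largest number of disjoint occurrences of $y$ in $x$.

**Lemma 5.** *Assume (I). For every nonempty $y$ there is $c_y(t)>0$, continuous in $t>0$, such that $P_tJ_y(x)\ge c_y(t)a(x)$ and $P_t\mathbf 1_{\{J_y\ge1\}}(x)\ge c_y(t)$ for all active $x$ with $|x|\ge m$.*

Both statements are proved in the appendices. We combine them with two published results. These concern operators $\mathcal T$ on a Banach space with a weaker norm $\|\cdot\|_0$ in which the unit ball is totally bounded. Suppose that $\|\mathcal T^nF\|_0\le Cs_1^n\|F\|_0$ and $\|\mathcal T^nF\|\le Cs_0^n\|F\|+Cs_1^n\|F\|_0$, with $s_0<s_1$.

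- Hennion's theorem [16] says that the essential spectral radius of $\mathcal T$ is at most $s_0$.
- The Keller–Liverani theorem [17] applies to a family that obeys these bounds uniformly and converges as operators from $\|\cdot\|$ to $\|\cdot\|_0$. Fix a circle of radius greater than $s_0$ that avoids the spectrum of the limit. The eigenvalues outside it converge with their multiplicities. The corresponding spectral projections stay bounded, and converge from $\|\cdot\|$ to $\|\cdot\|_0$.

Both apply to $P_1$ with $s_0=e^\eta$. The required convergence as $M\to M_0$ follows from Proposition 4(a,b) and

$$P_1^M-P_1^{M_0}=\int_0^1P^M_{1-s}(L^M-L^{M_0})P_s^{M_0}\,ds .$$

Below, $\rho>\eta$ always denotes a number for which the circle of radius $e^\rho$ avoids the spectrum of $P_1$. Let $\Pi_\rho$ be the spectral projection for the exterior of this circle, and $E_\rho$ its finite-dimensional range. The projection commutes with every $P_t$. Since $P_tF(x)$ is differentiable in $t$, we have $P_t=e^{tL}$ on $E_\rho$, where the eigenvalues of $L$ have real parts greater than $\rho$. Moreover,

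$$\|P_t(I-\Pi_\rho)\|\le Ce^{\rho t}.\tag{3}$$

Three consequences will be used repeatedly.

**(S1)** $\Pi_\rho F=0$ if and only if $P_tF(x)=O(e^{\rho t})$ for every $x$. Indeed, $P_t\Pi_\rho F(x)$ is an exponential polynomial whose exponents have real parts greater than $\rho$.

**(S2)** If $F,LF\in\mathcal B$, then $\Pi_\rho LF=L\Pi_\rho F$. To see this, put $f=F-\Pi_\rho F$. Then $\int_0^tP_sLf(x)\,ds=P_tf(x)-f(x)=O(e^{\rho t})$, which forces $\Pi_\rho Lf=0$ for the same reason.

**(S3)** $\Pi_\rho$ maps the local functions onto $E_\rho$. For $\varphi\in E_\rho$ with approximants $\varphi_n$, Eq. (2) gives

$$\|\Pi_\rho(\varphi-\varphi_n)\|\le Ce^{-\rho t}\|P_t(\varphi-\varphi_n)\|\le Ce^{(\eta-\rho)t}\|\varphi\|+C_t\|\varphi-\varphi_n\|_0 .$$

Let $n\to\infty$ and then $t\to\infty$. The image is thus dense in $E_\rho$, and so equals it.

### B. The maximum eigenvalue

Assume (I) and (G), and take $\eta$ less than one quarter of the growth rate in (G). Let $e^\lambda$ be the spectral radius of $P_1$. Since $P_t\Lambda(x)\le|x|\,\|P_t\Lambda\|$, we have $\lambda>4\eta$.

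**Lemma 6.** *There are $\rho<\lambda$, a function $h\in\mathcal B$ with $P_th=e^{\lambda t}h$, and a continuous functional $\nu$ with $\nu(h)=\nu(\Lambda)=1$, such that*

$$\|P_tF-e^{\lambda t}\nu(F)h\|\le Ce^{\rho t}\|F\| .\tag{4}$$

*Furthermore, $0\le h\le Ca$ and $a\le C(1+h)$.*

*Proof.* Choose $\rho<\lambda$ so that all eigenvalues on $E=E_\rho$ have real part $\lambda$. As $L$ is invertible on $E$, every $F\in E$ has the form $Lf$ with $f\in E$. Hence $|F|\le Ca$.

Let $d+1$ be the size of the largest Jordan block on $E$. The time average of $t^{-d}e^{-\lambda t}P_ta$ over $t\ge1$ converges to a function $h\ge0$ in $E$ with $Lh=\lambda h$. For some $F\in E$ and some $x$, the quantity $t^{-d}e^{-\lambda t}|P_tF(x)|$ has a positive limit. Since $|P_tF|\le CP_ta$, this shows $h\ne0$.

Now let $f\in\mathcal B$ be nonnegative and nonzero, with $P_sf=e^{\lambda s}f$ for some $s>0$. We claim that

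$$f\ge ca-C .\tag{5}$$

The function $f$ is unbounded, so $f(y)\ge2\|f\|_0+1$ for some $y$. A word with $j$ disjoint copies of $y$ splits into $2j+1$ pieces, and Eq. (1) gives $f\ge J_y$. Thus $f=e^{-\lambda s}P_sf\ge e^{-\lambda s}P_sJ_y$, and Lemma 5 proves the claim. Applied to $h$, it gives $P_ta(x)=O(e^{\lambda t})$. Therefore $d=0$.

Finally, let $f$ be the real or imaginary part of an eigenfunction in $E$. Then $P_sf=e^{\lambda s}f$ for some $s>0$. Suppose that $f$ is not a multiple of $h$. The set $\{u\in\mathbb R:h+uf\ge0\}$ is closed and contains $0$. It is also open. If $u$ belongs to it, then Eq. (5) and $|f|\le Ca$ give $h+u'f\ge-C$ for $u'$ near $u$. Applying $e^{-\lambda ns}P_{ns}$ and letting $n\to\infty$ gives $h+u'f\ge0$.

The set is therefore $\mathbb R$, which forces $f=0$, a contradiction. Hence $h$ spans $E$, and Eq. (4) follows. The functional $\nu$ is nonnegative on functions bounded below. Since $h\le C\Lambda$, we have $\nu(\Lambda)>0$, and we may normalize as stated. ∎

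Put $\pi_w=\nu(N_w)$. By Lemma 5, $e^\lambda\pi_w=\nu(P_1N_w)\ge c\,\nu(a)>0$. Equation (4) also gives $\theta<1$.

### C. Analyticity

Fix $M_0\in\Omega$, with eigenvalue $\lambda_0$ and eigenfunction $h_0$. For $M$ near $M_0$,

$$L^Mh_0\ge\lambda_0h_0-C|M-M_0|\,a\ge\tfrac12\lambda_0h_0-C .$$

Starting from a word with large $h_0$, we see that (G) holds at $M$ with rate at least $\lambda_0/2$. Thus $\Omega$ is open. For $\eta<\lambda_0/8$, Lemma 6 holds near $M_0$ on one common space $\mathcal B$.

Kolmogorov's equations give $(\mu-L^M)R_MF=F=R_M(\mu-L^M)F$ on $\mathcal B$. Consequently,

$$R_M=\Big[I-\sum_r(M-M_0)_r\,R_{M_0}L_r\Big]^{-1}R_{M_0}.\tag{6}$$

By Proposition 4(b), each product $R_{M_0}L_r$ is bounded on $\mathcal B$. The right side of Eq. (6) is therefore holomorphic in a complex neighborhood of $M_0$.

For real $M$, Eq. (4) and $R_M^n=\int_0^\infty\frac{t^{n-1}}{(n-1)!}e^{-\mu t}P_t\,dt$ show that $(\mu-\lambda)^{-1}$ is a simple, strictly dominant eigenvalue of $R_M$. Its projection is $\Pi F=\nu(F)h$. An isolated simple eigenvalue of a holomorphic family is holomorphic, as is its projection, and strict dominance persists nearby [18]. Hence $\lambda$ is analytic. So is

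$$\pi_w=\Pi N_w(x)/\Pi\Lambda(x),$$

where $x$ is any word with $h_0(x)>0$.

By Eq. (3) and (S3), $\max(\theta\lambda,\rho)$ is the maximum of $\rho$ and the real parts of the eigenvalues on $E_\rho$ other than $\lambda$. This is continuous at $M_0$ by the Keller–Liverani theorem. Since $\eta$ and $\rho$ can be arbitrarily small, $\theta$ is continuous.

### D. A single derivation

Let $X_t$ start from $x$, now with end rules. Define

$$\Gamma(f)(x)=\sum_rM_r\sum_{x=\alpha u_r\beta}|f(\alpha v_r\beta)-f(x)|^2\le C\|f\|_0^2\,a(x).$$

For the time-dependent functions used below, Dynkin's formula reads

$$f_t(X_t)=f_0(x)+\int_0^t(\partial_s+L)f_s(X_s)\,ds+D_t+\mathcal M_t .\tag{7}$$

The drift $D$ comes from the end rules and satisfies $|dD_s/ds|\le C\|f_s\|_0$. The martingale $\mathcal M$ has jumps of size at most $C\|f_s\|_0$, and

$$0\le\frac{d\langle\mathcal M\rangle_s}{ds}-\Gamma(f_s)(X_s)\le C\|f_s\|_0^2 .$$

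We use Burkholder's inequality [19]. For $p\ge2$, it bounds $\|\sup|\mathcal M|\|_{L^p}$ by a constant times the sum of $\|\langle\mathcal M\rangle\|_{L^{p/2}}^{1/2}$ and the largest possible jump.

**Lemma 7.** *Let $p\ge2$.*

*(a) Let $\varphi\in\mathcal B$ satisfy $P_t\varphi=e^{\sigma t}\varphi$ with $\operatorname{Re}\sigma>\lambda/2$. Then $e^{-\sigma t}\varphi(X_t)$ has an almost sure limit $\Xi(\varphi)$, and*

$$\Big\|\sup_t|e^{-\sigma t}\varphi(X_t)-\varphi(x)|\Big\|_{L^p}\le C\|\varphi\|_0\sqrt{1+a(x)} .\tag{8}$$

*(b) If also $\varphi\neq0$, then $\Xi(\varphi)\ne0$ almost surely on survival.*

*(c) Let $F,LF\in\mathcal B$ and $\Pi_\rho F=0$, where $\rho\ne\lambda/2$. Put $\bar\rho=\max(\rho,\lambda/2)$. Then, for $0<\varepsilon\le1$ and with $C$ depending on $x$ and $F$,*

$$\|F(X_t)\|_{L^p}\le Ce^{\bar\rho t},\qquad\Big\|\sup_{t\le s\le t+\varepsilon}|F(X_s)-F(X_t)|\Big\|_{L^p}\le C(\sqrt\varepsilon\,e^{\bar\rho t}+1).$$

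*In particular, $F(X_t)=O(e^{\rho't})$ almost surely for every $\rho'>\bar\rho$.*

*Proof.* (a) Take $f_s=e^{-\sigma s}\varphi$. The integral in Eq. (7) vanishes, and $D$ has bounded total variation. For $\varphi=h$, taking expectations and using Lemma 6 gives the case $p=1$ of

$$\|1+a(X_t)\|_{L^p}\le C(1+a(x))e^{\lambda t}.\tag{9}$$

If Eq. (9) holds for $p/2$, the inequalities of Burkholder and Minkowski give Eq. (8) for $p$. With $\varphi=h$, this gives Eq. (9) for $p$. Induction over powers of two proves both estimates. The martingale is bounded in $L^2$, so it converges.

(b) We first find a word $y$ with $\Gamma(\varphi)\ge cJ_y$. Since $\varphi$ is unbounded, Eq. (1) provides $y_0$ with $|\varphi(y_0^k)|\ge ck$. Hence $|L\varphi(y_0^k)|\ge ck$. There are $O(k)$ possible rewritings of $y_0^k$, and each changes $\varphi$ by $O(1)$.

It follows that there is $c_1>0$ such that, for every $j$ and all large $k$, some rewriting at distance at least $j$ from both ends changes $\varphi$ by at least $c_1$. Write $y=y_0^k=z_1u_rz_2$ accordingly. Placing $y$ inside a longer word alters that change by at most $\omega_\varphi(z_1)+\omega_\varphi(z_2)$. This is less than $c_1/2$ for large $j$, so $\Gamma(\varphi)\ge cJ_y$.

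The end rules can be driven by an independent Poisson clock, which is silent on $[0,1]$ with a fixed positive probability. Lemma 5 therefore gives $\mathbb E|\mathcal M_\infty|^2\ge ca(x)$ for $|x|\ge m$. We have $\Xi(\varphi)=\varphi(x)+D_\infty+\mathcal M_\infty$, with $D_\infty$ bounded and $\mathbb E\mathcal M_\infty=0$. Thus, when $a(x)$ is large,

$$\mathbb E|\Xi(\varphi)|^2\ge c\big(|\varphi(x)|^2+a(x)\big),\qquad\mathbb E|\Xi(\varphi)|^4\le C\big(|\varphi(x)|^2+a(x)\big)^2 .$$

The Cauchy–Schwarz inequality yields $\mathbb P_x(\Xi(\varphi)\ne0)\ge c$. Lemma 5, applied to a word with large $a$, extends this bound to every active $x$ with $|x|\ge m$. On survival, $\mathbb P(\Xi(\varphi)\ne0\mid\mathcal F_t)\ge c$ at arbitrarily late times, where $\mathcal F_t$ is the natural filtration. Lévy's zero–one law gives the claim.

(c) Take $f_s=P_{t-s}F$. Equations (3), (7) and (9) give

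$$\|F(X_t)\|_{L^p}\le Ce^{\rho t}+C\Big(\int_0^te^{2\rho(t-s)+\lambda s}ds\Big)^{1/2}\le Ce^{\bar\rho t}.$$

By (S2), the same bound holds for $LF$. Applying Eq. (7) with $f_s=F$ on $[t,t+\varepsilon]$ gives the second estimate. The last assertion follows from the Borel–Cantelli lemma. ∎

Apply part (c) to $\Lambda-h$ and to $N_w-\pi_wh$, with $\rho$ slightly below $\lambda$. We obtain $e^{-\lambda t}|X_t|\to\xi:=\Xi(h)$ and $e^{-\lambda t}N_w(X_t)\to\xi\pi_w$.

By part (b), $\xi>0$ on survival. Conversely, $\xi>0$ implies survival because $h\le Ca$. The proof of (b) shows that $\xi>0$ has positive probability from every active word of length at least $m$. This completes Theorem 1.

On survival we also have

$$\xi e^{\lambda\tau_n}/n\to1 .\tag{10}$$

Together with (S1) and Lemma 7(c), this proves Theorem 2(a).

### E. Case of $\theta<1/2$

Let $F$ be real and local, with $\Pi_\rho F=0$ for some $\rho<\lambda/2$. When $\theta<1/2$, this includes every real centered local function. Put $Y_t=e^{-\lambda t/2}F(X_t)$, and use Eq. (7) with $f_s=P_{t-s}F$. The initial term, the drift and the jumps are all $O(e^{\rho t})=o(e^{\lambda t/2})$.

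If $f$ is local, then so is $\Gamma(f)$. In general,

$$|\Gamma(f)-\Gamma(f')|\le C\|f-f'\|_0\,(\|f\|_0+\|f'\|_0)\,\Lambda .\tag{11}$$

By Theorem 1 and Proposition 4(c), every $f\in\mathcal B$ therefore satisfies $e^{-\lambda s}\Gamma(f)(X_s)\to\xi\bar\Gamma(f)$, where $\bar\Gamma(f)=\lim_n\nu(\Gamma(f_n))$. Hence, almost surely,

$$e^{-\lambda t}\langle\mathcal M\rangle_t=\int_0^te^{-\lambda t}\,\Gamma(P_uF)(X_{t-u})\,du+o(1)\longrightarrow\xi\chi(F),\qquad\chi(F)=\int_0^\infty e^{-\lambda u}\,\bar\Gamma(P_uF)\,du .\tag{12}$$

Dominated convergence applies because the integrand is at most $Ce^{(2\rho-\lambda)u}\sup_se^{-\lambda s}|X_s|$.

The part of $\mathcal M$ before time $t/2$ is negligible, and $\xi$ is approximated by the $\mathcal F_{t/2}$-measurable variable $e^{-\lambda t/2}|X_{t/2}|$. The martingale central limit theorem [20] states that martingales with uniformly vanishing jumps, whose brackets converge in probability to a constant, are asymptotically Gaussian with that variance. Applying it conditionally on $\mathcal F_{t/2}$, we obtain for every event $B$

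$$\mathbb E[e^{iuY_t};B]\to\mathbb E[e^{-u^2\xi\chi(F)/2};B].\tag{13}$$

It remains to replace $t$ by $\tau_n$. By Eq. (10), $\tau_n-\lambda^{-1}\ln n$ converges on survival to $-\lambda^{-1}\ln\xi$. Restrict this limit to a bounded interval, and round it to a grid of mesh $\varepsilon$. Equation (13) applies on each of the finitely many resulting events.

By Lemma 7(c) with $p=4$, the probability that $Y$ oscillates by more than $\varepsilon^{1/8}$ in one of the $O(1/\varepsilon)$ time cells is $O(\sqrt\varepsilon)+o(1)$. Let $n\to\infty$, then $\varepsilon\to0$, and finally enlarge the interval. We find that $Y_{\tau_n}/\sqrt\xi$ is asymptotically centered Gaussian with variance $\chi(F)$. By Eq. (10), this is Theorem 2(b).

We also note that $\chi(F)>0$ whenever $\bar\Gamma(F)>0$. This follows from Eq. (11) and the bound $\|P_uF-F\|_0\le Cu$ for $u\le1$.

### F. Case of $\theta>1/2$

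Suppose that $F$ is local and that $\varphi=\Pi_\rho F$ is a nonzero eigenfunction, with eigenvalue $\sigma$ and $\operatorname{Re}\sigma>\lambda/2$. Apply Lemma 7(c) to $F-\varphi$ and Lemma 7(a,b) to $\varphi$. On survival,

$$e^{-\sigma t}F(X_t)\to\Xi(\varphi)\ne0 .\tag{14}$$

If $\theta>1/2$, choose $\rho\in(\lambda/2,\theta\lambda)$. There is an eigenfunction $\varphi\in E_\rho$ with $\operatorname{Re}\sigma=\theta\lambda$, and (S3) supplies a local $F$ with $\Pi_\rho F=\varphi$. This $F$ is centered because $\nu(F)=\nu(\varphi)=0$. Equations (10) and (14) give

$$n^{-\theta}|F(X^{(n)})|\to|\Xi(\varphi)|\,\xi^{-\theta},$$

which completes Theorem 2.

### G. The Potts grammar

Here $\lambda=1$ and $h=\Lambda$. By symmetry $\pi_A=1/K$, so $\mathbf S$ is centered. The weights are polynomials in $\delta$, and the first assertions of Theorem 3 follow from Theorem 1. We fix $\eta=1/8$ and use Proposition 4 on the whole interval $0\le\delta\le1$.

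*Convergence of moments.* Suppose that, for some $\vartheta\in[1/2,1]$ and every starting word,

$$\Big\|\sup_{k\le s\le k+1}|\mathbf S(X_s)|\Big\|_{L^{10}}=O(e^{\vartheta k}).\tag{15}$$

Restart the process when its length is $12$. Each letter then has an independent geometric number of descendants at time $k$, with mean $e^k$. Hence $\mathbb P(\tau_n\ge k)\le(ne^{-k})^{12}$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\mathbf S_n|^5\le C\sum_ke^{5\vartheta k}\min\{1,(ne^{-k})^6\}\le Cn^{5\vartheta}.$$

Under Eq. (15), convergence in law of $n^{-\vartheta}\mathbf S_n$ thus implies convergence of its second and fourth moments.

*High temperature.* At $\delta=1$ the grammar is context-free, so the two halves of a word $xy$ evolve independently. By Eq. (1), $P_tF(xy)-P_tF(x)-P_tF(y)$ is bounded in $t$. For $F\in E_\rho$ it is an exponential polynomial with growing terms, so it vanishes. Every such $F$ is therefore a combination of the $N_A$.

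Since $LN_A=(1-Kb)N_A+b\Lambda$, the only possible eigenvalues are the simple eigenvalue $1$ and the eigenvalue $1-Kb$. The assumption on $q$ says exactly that $1-Kb<1/2$. By the Keller–Liverani theorem, $\theta<1/2$ for $\delta$ near $1$.

Theorem 2(b) now shows that $n^{-1/2}\mathbf S_n$ has a Gaussian limit. Its covariance is invariant under permutations of the letters, so it is a multiple of the identity. The multiple is positive, because each duplication changes $\mathbf S$ by a unit vector. Lemma 7(c) gives Eq. (15) with $\vartheta=1/2$. For an isotropic Gaussian in dimension $K-1$, the moment ratio in $U_n$ equals $(K+1)/(K-1)$. This proves Theorem 3(a).

*Low temperature.* By Eq. (1), the limit $\nu_A(F)=\lim_jF(A^j)/j$ exists, and $|F(A^j)-j\nu_A(F)|\le\|F\|_0$. At $\delta=0$ a constant word stays constant, so $\nu_A\circ P_t=e^t\nu_A$. The number of unequal neighboring pairs never increases at $\delta=0$. If all $\nu_A(F)$ vanish, cutting a word into constant blocks therefore shows that $P_tF(x)$ is bounded in $t$.

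It follows that at $\delta=0$, for $\eta<\rho<1$, the $K$ functionals $\nu_A$ are coordinates on $E_\rho$. On this space $L=I$, and $\nu_A\circ\Pi_\rho=\nu_A$. We take $\rho=1/4$.

By the Keller–Liverani theorem, for small $\delta>0$ the space $E_{1/4}$ still has dimension $K$, with basis $\{\Pi_{1/4}N_A\}$. Permutations of the letters permute this basis and commute with $L$. By Schur's lemma, $L$ acts on the sum-zero subspace as a scalar, which is real. This scalar tends to $1$ as $\delta\to0$, and it is less than $1$ by Lemma 6. It therefore equals $\theta$.

Thus $\boldsymbol\varphi=\Pi_{1/4}\mathbf S$ is a nonzero vector of eigenfunctions with eigenvalue $\theta\in(1/2,1)$. By Eqs. (10) and (14), almost surely,

$$n^{-\theta}\mathbf S_n\to\boldsymbol\zeta:=\Xi(\boldsymbol\varphi)\,\xi^{-\theta}\ne0 .$$

Lemma 7 gives Eq. (15) with $\vartheta=\theta$. Hence $\tilde\chi_n/n^{2\theta-1}\to\mathbb E|\boldsymbol\zeta|^2>0$, and $U_n$ converges.

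It remains to show that $|\boldsymbol\zeta|\to1$ in $L^4$ as $\delta\to0$. The variable $\boldsymbol\zeta$ is unchanged when the process is restarted. Equation (8) is uniform for small $\delta$, because $\|\boldsymbol\varphi\|$ stays bounded, $\theta$ stays away from $1/2$, and the law of the length does not depend on $\delta$. After a restart at length $12$, $\xi$ has a Gamma distribution of shape $12$. The Cauchy–Schwarz inequality then bounds $\boldsymbol\zeta$ uniformly in $L^5$.

For fixed $j$, the word $X^{(j)}$ is constant with probability tending to $1$ as $\delta\to0$. Restarting from $A^j$ gives $\xi=j+O_{L^2}(\sqrt j)$ and $\Xi(\boldsymbol\varphi)=\boldsymbol\varphi(A^j)+O_{L^2}(\sqrt j)$. As $\delta\to0$, $\boldsymbol\varphi(A^j)$ tends to its value at $\delta=0$, which is $j\mathbf e_A+O(1)$. Letting $\delta\to0$ and then $j\to\infty$ proves that $|\boldsymbol\zeta|\to1$ in probability, and hence in $L^4$. Thus $U(T)\to1$, and Theorem 3 follows.

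*A solvable variant.* Take $K=2$ and $q<2/3$, and use the heat-bath acceptance probability $1/(1+e^{\Delta E/T})$. For spins $s_i=\pm1$, the flip rate is $\frac b2[1-\frac12s_i(s_{i-1}+s_{i+1})\tanh(1/T)]$. For $S=\sum_is_i$, the function $LS-\sigma S$ is then bounded, where

$$\sigma=1-b\,[1-\tanh(1/T)].$$

By (S1) and (S2), $L\Pi_\rho S=\sigma\Pi_\rho S$. Thus $\Pi_\rho S=0$ for $\rho>\sigma$. For $\rho<\sigma$ it is nonzero, since $P_tS(x)\ge e^{\sigma t}(S(x)-C)$. Sections III E and III F show that $S_n$ has Gaussian fluctuations of order $\sqrt n$ above a single temperature $T_c$, and is of order $n^\sigma$ below it. This temperature is given by

$$\tanh(1/T_c)=1-\frac{q}{2(1-q)} .$$

## IV. Conclusion

For irreducible, exponentially growing grammars under random sequential rewriting, the eigenvector picture of Ref. [3] extends to every level of the Chomsky hierarchy. The finite matrix is replaced by an operator with a spectral gap. Its maximum eigenvector determines the word frequencies and depends analytically on the weights. The next eigenvalues determine the fluctuations, whose scale changes when a real part crosses one half of the growth rate.

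This clarifies the observations of Ref. [8]. The Potts grammar does have a transition in its Binder parameter, and its susceptibility $\tilde\chi_n$ diverges throughout a low-temperature interval with a varying exponent. The limiting magnetization, however, is always zero, and the energy density is analytic. The mechanism is the urn threshold of Refs. [14, 15]. The large magnetization of finite samples at low temperature is consistent with the slow decay $n^{\theta-1}$.

We have not proved that $T_-=T_+$ for the Metropolis rule, nor identified the limit law at $\theta=1/2$. The theorems do not cover the layer-by-layer schedule of Ref. [6], the unbounded contexts of Ref. [7], grammars without exponential growth, or a diverging alphabet.

## Appendix A: Eroded words and the weight $\psi$

### 1. Cores

Fix $\kappa\ge\ell\sum_rM_r$ for all weights under consideration. Then $|L\Lambda|\le\kappa\Lambda$, so

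$$e^{-\kappa t}\Lambda\le P_t\Lambda\le e^{\kappa t}\Lambda .\tag{A1}$$

The *eroded process* $Z_t$ follows the grammar. In addition, at rate $\kappa$ at each end, it loses $\ell$ letters, or all its letters if fewer remain. Denote its generator by $L^{\rm e}$ and its semigroup by $Q_t$.

Mark some disjoint subwords of $X_0$ as *cores*. A rewriting inside a core updates that core. If a rewriting overlaps a core and begins to its left, first unmark the first $\ell$ letters of the core. If it begins in the core and ends to its right, first unmark the last $\ell$ letters. At each end these crossing rewritings have total rate at most $\kappa$. Add unmarking events without a rewriting to bring the rate to exactly $\kappa$.

The law of $X_t$ is unchanged, the cores stay disjoint, and each core is an eroded process. Different cores need not be independent. For disjoint subwords $z_i$ of $x$ we obtain

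$$P_t\Lambda(x)\ge\sum_iQ_t\Lambda(z_i).\tag{A2}$$

*Proof of Lemma 5.* Choose a maximal family of $k$ disjoint active subwords of length $m$, called blocks. Every occurrence of a left side lies in an active subword of length $m$, which meets a block. Hence $ca(x)\le k\le a(x)$. Mark the blocks as cores. By (I), each contains $y$ at time $t$ with positive probability. This probability is continuous in $t$, and there are finitely many possible blocks. ∎

### 2. Growth survives erosion

**Lemma 8.** *Under (G), there is a word $y$ for which $Q_t\Lambda(y)/(1+t)$ is unbounded.*

*Proof.* Suppose not, and fix $\varepsilon>0$ below the growth rate in (G). Then $u=\int_0^\infty e^{-\varepsilon t}Q_t\Lambda\,dt$ is finite everywhere, and $L^{\rm e}u=\varepsilon u-\Lambda$.

Start with the word $x$ of (G) as a single core. Call the unmarked words between and beside the cores *gaps*; they may be empty. Fix a large integer $n$. After each event, discard empty cores and merge the adjacent gaps. Then promote each gap of length at least $n$ to a new core, flanked by two empty gaps. An event affects at most $\ell$ cores, so promoted words have length at most some $n'=n'(n,\ell)$.

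Let $\Phi$ be the sum of $(1+s)^{\varepsilon_1}$ over the gap lengths $s$, where $0<\varepsilon_1<1$. Merging gaps does not increase $\Phi$. Rewritings within a gap occur at rate at most $Cs$, and each raises its term by at most $C\varepsilon_1(1+s)^{\varepsilon_1-1}$. Erosions and crossing rewritings contribute drift at most $C\varepsilon_1$ per core, and there are fewer than $\Phi$ cores. Before promotions, the drift of $\Phi$ is therefore at most $C\varepsilon_1\Phi$, with $C$ independent of $n$.

Choose $\varepsilon_1$ with $C\varepsilon_1\le\varepsilon/2$, and then $n$ with $(1+n)^{\varepsilon_1}\ge3$. Finally choose $H\ge2n/\varepsilon$ with $H\ge\max_{|z|\le n'}u(z)$. Put

$$\Psi=H\Phi+\sum_{\text{cores }z}u(z).$$

A promotion replaces a term of size at least $3H$ by $2H+u(z)$, so it does not increase $\Psi$. The total length of the gaps is at most $n\Phi\le\varepsilon H\Phi/2$. The drift of $\Psi$ is thus at most $\varepsilon\Psi-|X_t|$. Since $\Psi\ge0$, Dynkin's formula with localization gives

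$$\int_0^\infty e^{-\varepsilon t}P_t\Lambda(x)\,dt\le\Psi_0<\infty .$$

By Eq. (A1), $P_t\Lambda(x)$ changes by a bounded factor in unit time. This contradicts (G). ∎

### 3. Construction of the weight

We first find a function $g$ such that, throughout $\mathcal V$,

$$\|g\|_0<\infty,\qquad g\ge c\Lambda,\qquad Lg\ge a/2-C .\tag{A3}$$

For the Potts family, a large multiple of $\Lambda$ works.

In general, work at the center of $\mathcal V$ and let $|x|\ge m$. Remove from $x$ the blocks used for Lemma 5, and the first letter of every occurrence of a left side. What remains consists of at most $2a(x)+1$ inactive subwords, of total length at least $|x|-(m+1)a(x)$.

Mark these subwords and the blocks as cores. An inactive core stays inactive and loses at most $2\kappa\ell$ letters per unit time on average. At time $1$, each block contains the word $y$ of Lemma 8 with probability at least $c$. Applying Eq. (A2) at that time gives

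$$P_{1+t}\Lambda(x)\ge|x|+c\,a(x)\,Q_t\Lambda(y)-C(1+t)(1+a(x)).$$

By Lemma 8, there is $t_0$ with $P_{t_0}\Lambda\ge\Lambda+a-C$. Words shorter than $m$ are absorbed in $C$.

Put $g=\int_0^{t_0}P_t\Lambda\,dt$. Then $Lg=P_{t_0}\Lambda-\Lambda\ge a-C$, and $g\ge c\Lambda$ by Eq. (A1). The norm $\|g\|_0$ is finite by Eq. (B1) below, whose proof does not use $g$. Since $|L_rg|\le Ca$, Eq. (A3) holds for all nearby weights.

Set $\psi=e^{-\gamma g}$. The jumps of $g(Z_t)$ are bounded and have total rate at most $C(1+a)$. For small $\gamma>0$, Taylor's formula gives $L^{\rm e}\psi/\psi\le-\gamma(a/2-C)+C\gamma^2(1+a)$. Decreasing $\gamma$, we obtain

$$L^{\rm e}\psi\le(\eta-\gamma a/4)\,\psi .$$

Let $\tau$ be the first time at which $|Z_t|<\ell$. The associated supermartingale yields, for $\mu\ge\eta+1$,

$$Q_t\psi\le e^{\eta t}\psi,\qquad\mathbb P_z(\tau\le t)\le Ce^{\eta t}\psi(z),\qquad\int_0^\infty e^{-\mu t}Q_t[(1+a)\psi]\,dt\le C\psi .\tag{A4}$$

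By Eqs. (1) and (A3), a modification of bounded size changes $\psi$ by a bounded factor, and

$$\psi(\alpha z\beta)\le Ce^{-c(|\alpha|+|\beta|)}\psi(z).\tag{A5}$$

## Appendix B: Proof of Proposition 4

### 1. Semigroup and resolvent

Start from $xy$, with $x$ and $y$ marked as cores $Z^1$ and $Z^2$. The number $V_t$ of unmarked letters has drift at most $\kappa V_t+C$. Equation (1) gives

$$|F(X_t)-F(Z_t^1)-F(Z_t^2)|\le(4+V_t)\|F\|_0 .$$

Hence $|P_tF(xy)-Q_tF(x)-Q_tF(y)|\le Ce^{\kappa t}\|F\|_0$. The $Q_t$ terms cancel in the mixed difference defining $\omega_{P_tF}(\emptyset)$. Together with Eq. (A1), this proves

$$\|P_tF\|_0\le Ce^{\kappa t}\|F\|_0 .\tag{B1}$$

Next we couple the four processes starting from $\alpha z\beta$, $\alpha'z\beta$, $\alpha z\beta'$ and $\alpha'z\beta'$, using one common core $Z_t$. Before $\tau$, no rewriting can touch both contexts. At a left erosion, each left context receives the $\ell$ removed letters. It then performs each available crossing rewriting with probability equal to its rate divided by $\kappa$, or performs none. Between erosions it follows the grammar. The right contexts are treated in the same way.

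Up to and including time $\tau$, the four processes are thus the four combinations of two left contexts and two right contexts around $Z_t$. Stopping the martingales $P_{t-s}F(X_s)$ at $t\wedge\tau$ gives

$$\omega_{P_tF}(z)\le\mathbb E_z[\omega_F(Z_t);\tau>t]+\mathbb E_z[\|P_{t-\tau}F\|_0;\tau\le t]\le Q_t\omega_F(z)+Ce^{(\kappa+\eta)t}\psi(z)\|F\|_0 .$$

The first bound in Eq. (A4) now gives Eq. (2). Integrating against $e^{-\mu t}$ and using the last bound in Eq. (A4) gives $\|R_MF\|\le C\|F\|'$.

### 2. Expansion in word counts

For letters $A,B$, put $\hat F(A)=F(A)$ and

$$\hat F(AzB)=F(AzB)-F(Az)-F(zB)+F(z).$$

Telescoping gives $F=\sum_w\hat F(w)N_w$. Clearly $|\hat F(AzB)|\le\omega_F(z)$. Conversely,

$$F(\alpha z\beta)-F(\alpha z)-F(z\beta)+F(z)=\sum_{\alpha_1,\beta_1}\hat F(\alpha_1z\beta_1),\tag{B2}$$

where $\alpha_1$ runs over the nonempty suffixes of $\alpha$, and $\beta_1$ over the nonempty prefixes of $\beta$. The quantity $\omega_F(z)$ is at most four times the supremum of the modulus of Eq. (B2). This proves the characterization of local functions.

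Using Eq. (A5) and $a(\alpha z\beta)\le a(z)+C(|\alpha|+|\beta|)$, we also obtain the equivalences of norms

$$\|F\|\asymp\sup_w\frac{|\hat F(w)|}{\psi(w)},\qquad\|F\|'\asymp\sup_w\frac{|\hat F(w)|}{(1+a(w))\psi(w)} .$$

The truncations $F_n=\sum_{|w|\le n}\hat F(w)N_w$ therefore satisfy $\|F_n\|\le C\|F\|$. Equation (B2) gives $\|F-F_n\|_0\le C\|F\|\sum_{j>n}je^{-cj}$. This proves part (c).

Finally, we compute $\widehat{L_rF}(AzB)$ by grouping terms according to the occurrence of $u_r$ in $AzB$.

- An occurrence inside $z$, rewriting it as $z'$, contributes $\hat F(Az'B)-\hat F(AzB)$. There are at most $a(z)$ of these.
- An occurrence containing $A$ but not $B$, with $Az=u_rz_1$, contributes $F(v_rz_1B)-F(u_rz_1B)-F(v_rz_1)+F(u_rz_1)$. Its modulus is at most $\omega_F(z_1)$. The opposite end is symmetric.
- An occurrence containing both letters requires $AzB=u_r$, and contributes $F(v_r)-F(u_r)$.

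Each contribution is at most $C\psi(z)\|F\|$ in modulus, and the values on single letters are at most $C\|F\|$. Thus $\|L_rF\|'\le C\|F\|$. If $F$ is local, all contributions vanish for long $z$, so $L_rF$ is local. This completes part (b). ∎
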